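# Multiplier Functions and Theorems of the Alternative over Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separation function is separable when it is a sum of continuous multiplier functions of finitely many prescribed linear forms. We characterize the closed convex cones with nonempty interior which such functions separate from every disjoint compact image. They are the cones described lexicographically by finitely many sums of powers of the forms, logarithmic and maximum-type limit cases included. When the forms are the coordinates, the epigraph of a norm has this property iff the norm is a weighted $\ell_p$-norm. No finite set of forms suffices for semidefinite cones of order at least three, for the exponential cone, or for a product of two nonpolyhedral cones. Conditions for a zero duality gap are deduced for problems with continuous data on a compact set.

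**Key Words.** Theorems of the alternative, separation functions, multiplier functions, image space, convex cones, ridge functions, duality.

## 1. General Setting for Separable Alternative

Throughout, a *cone* in $\mathbb R^\nu$ is closed and convex, has nonempty interior, and is not the whole space. Let $C$ be a cone, $X\subset\mathbb R^n$ a compact set, and $F:X\to\mathbb R^\nu$ a continuous function. The generalized system

$$F(x)\in C,\qquad x\in X,\tag{1}$$

is impossible iff its image $\mathcal K=F(X)$ misses $C$. Following Giannessi (Ref. 1, with $Z=]-\infty,0]$), we call $w$ a *weak separation function* iff $w>0$ on $C$, and a *strong* one iff $w\le0$ outside $C$. A weak separation function which is nonpositive on $\mathcal K$ proves that (1) is impossible.

Section 3 of Ref. 1 treats general cones by means of linear functions, under a concavity assumption, and asks which other functions give alternative. Section 8 of Ref. 1 singles out the separable functions, whose summands act as *multiplier functions*. For the orthant, these need no concavity assumption, as the usual penalties show (see also Refs. 2 and 3). For other cones, nonconvex separation and duality are commonly based on norms or distances (Refs. 4 and 5), which need not be separable. We ask for which cones multiplier functions are enough. Besides the coordinates, we allow any finite set of linear combinations of them, fixed before the system is given.

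**Definition 1.1.** Let $L=\{l_1,\dots,l_N\}$ consist of nonzero, pairwise nonproportional linear forms which span the dual of $\mathbb R^\nu$. A function is *separable* iff it can be written as

$$w(h)=\sum_{j=1}^N\gamma_j(l_j(h)),\qquad \gamma_j:\mathbb R\to\mathbb R\ \text{continuous}.\tag{2}$$

$L$ *guarantees alternative for* $C$ iff, for every compact $\mathcal K$ disjoint from $C$, some separable weak separation function is nonpositive on $\mathcal K$. The cone $C$ is *admissible* iff some $L$ guarantees alternative for it.

The $\gamma_j$ may depend on $\mathcal K$, and they need not be smooth or monotone. Nevertheless, Theorem 3.1 will show that $L$ guarantees alternative iff $C$ has a description by powers and logarithms of the $l_j$, with finitely many real parameters. Section 4 applies this to the usual cones of conic optimization, and Section 5 to duality.

Denote the frontier of $C$ by $\operatorname{frt}C$. Set $\chi=1$ on $C$ and $\chi=-1$ elsewhere. An *obstruction* is a continuous function $\sigma$, with compact support disjoint from $\operatorname{frt}C$, such that

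$$\chi\sigma\ge0,\qquad \int\sigma w\,dh=0\quad\text{for every separable }w.$$

The second condition says that each $l_j$ maps the measure $\sigma\,dh$ to the zero measure.

**Lemma 1.1.** The following conditions are equivalent:

(i) $L$ guarantees alternative for $C$;

(ii) for every compact $E$ disjoint from $\operatorname{frt}C$, some separable $w$ satisfies $\chi w>0$ on $E$;

(iii) for every compact $A\subset\operatorname{int}C$, some separable strong separation function is positive on $A$;

(iv) the only obstruction is $\sigma=0$.

**Proof.** To obtain (ii), apply (i) to $E\setminus C$, or (iii) to $E\cap C$, and subtract a small positive constant.

Assume (ii). Take $\rho$ such that all $|l_j|\le\rho$ on $\mathcal K\cup A$, and set

$$Q=\{h:\max_j|l_j(h)|\le\rho+1\},\qquad \pi=\sum_j\max\{0,|l_j|-\rho\}.$$

Let $d\in\operatorname{int}C$ be so short that $\mathcal K+d$ misses $C$ and $A-d\subset\operatorname{int}C$. Apply (ii) to $((C\cap Q)\cup\mathcal K)+d$; the $\gamma_j$ can be taken bounded. Then $w(\cdot+d)+M\pi$ fulfills (i) for large $M$. If (ii) is applied to $(A\cup(Q\setminus\operatorname{int}C))-d$ instead, then $w(\cdot-d)-M\pi$ fulfills (iii).

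Clearly, (ii) implies (iv). If (ii) fails on $E$, the linear space of the functions $\chi w$ contains no function which is positive on $E$. By the Hahn–Banach theorem, it is annihilated by a probability measure $m$ on $E$. Translates of separable functions are separable. Hence, the convolution of $\chi m$ with a nonnegative mollifier of small support is a nonzero obstruction. □

**Lemma 1.2.** Let $G$ be open, and let $\psi$ be a test function on $l_j(G)$. There is a test function $\Psi$ on $G$ such that

$$\int\gamma_j\,\psi^{(N-1)}\,dt=\int_G w\,\Psi\,dh,$$

whenever $w=\sum_i\gamma_i\circ l_i$ on $G$, with $\gamma_i$ continuous on $l_i(G)$.

**Proof.** By a partition of unity, $\psi$ is the marginal under $l_j$ of a test function $\Psi_0$ on $G$. For each $i\ne j$, differentiate $\Psi_0$ once along a vector $d_i$ with $l_i(d_i)=0$ and $l_j(d_i)=1$. The result $\Psi$ has marginal $\psi^{(N-1)}$ under $l_j$, and marginal zero under the other forms. □

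The device of Lemma 1.2 is standard for ridge functions (Ref. 6). The duality behind (iv) is familiar in tomography, where the sets $\{w\ge0\}$, with $w$ of type (2), are called *additive* and serve as examples of sets determined by their marginals (Refs. 7–9). Definition 1.1 asks only that $C$ be approximated by additive sets. This distinction matters, since additivity is not preserved by monotone limits in dimension three or more (Ref. 7).

## 2. Power Sums: A Sufficient Condition

Set $\Lambda=\{\pm l_1,\dots,\pm l_N\}$. Let $\Sigma_0$ be the set where no $l_j$ vanishes, and call its connected components *chambers*.

**Definition 2.1.** A *power sum of exponent* $p\in\mathbb R$ is a function on $\Sigma_0$ of the kind

$$w(h)=\sum_\lambda\lambda(h)^p\,[a_\lambda+b_\lambda\log\lambda(h)].\tag{3a}$$

A *power sum of exponent* $\pm\infty$ is a function of the kind

$$w(h)=\max_\lambda\{0,\ a_\lambda\lambda(h)^{\pm1}\}+\min_\lambda\{0,\ a_\lambda\lambda(h)^{\pm1}\}.\tag{3b}$$

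In both cases, the coefficients are real, and $\lambda$ runs over the forms of $\Lambda$ which are positive at $h$.

The function (3b) has the sign of its term of largest modulus, when that term is unique. Two nonzero terms can have equal moduli only on finitely many hyperplanes. The function (3a) is analytic on each chamber. Thus, on a given chamber, any power sum is either identically zero or nonzero almost everywhere.

We call (3a) *homogeneous* on a union of chambers iff $w(th)=t^pw(h)$ there for $t>0$. Equivalently, $\sum_\lambda b_\lambda\lambda(h)^p=0$ there.

A form $\lambda$ is *singular* for $w$ iff its term is unbounded as $\lambda(h)\downarrow0$. The term then tends to $+\infty$ or to $-\infty$. It dictates the sign of $w$, on the side $\lambda>0$, near every point at which only the forms $\pm\lambda$ vanish.

**Definition 2.2.** Given power sums $w_1,\dots,w_r$, let $\Sigma_k$ be the union of the chambers on which $w_1,\dots,w_k$ vanish identically. These power sums *describe* $C$ iff

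$$\chi w_k\ge0\ \text{ on }\Sigma_{k-1},\quad k=1,\dots,r;\qquad \Sigma_r=\varnothing.\tag{4}$$

In other words, for almost every $h$, the vector $(w_1(h),\dots,w_r(h))$ is nonzero, and it is lexicographically positive iff $h\in C$. By continuity, $w_k=0$ on $\Sigma_{k-1}\cap\operatorname{frt}C$.

**Theorem 2.1.** If $C$ is described by power sums, then $L$ guarantees alternative for $C$.

**Proof.** Let $\sigma$ be an obstruction, with support $S$. We first note the following property:

$$\text{if a hyperplane }\{l_j=t\}\text{ meets }S,\text{ then }\chi\text{ takes both values on the intersection.}\tag{5}$$

Otherwise, by compactness, $\sigma$ would have one sign on a slab $|l_j-t|<\eta$. Integration against $\max\{0,\eta-|l_j-t|\}$ would give $\sigma=0$ on this slab, which meets $S$.

We prove by induction on $k$ that every obstruction vanishes on $\Sigma_0\setminus\Sigma_k$. At $k=r$, this is (iv) of Lemma 1.1. The case $k=0$ is trivial. Assume the claim for $k-1$, and set $w=w_k$. It is enough to show that $\sigma w=0$ almost everywhere.

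Small translates of $\sigma$ are obstructions. Hence, $S$ has an open neighborhood $G$ which misses both $\operatorname{frt}C$ and $\Sigma_0\setminus\Sigma_{k-1}$. Thus,

$$\chi\text{ is locally constant on }G,\qquad \chi w\ge0\text{ on }G\cap\Sigma_0.\tag{6}$$

If $\lambda$ is singular, (6) shows that $\chi$ has the limiting sign of the term of $\lambda$ on a dense subset of $G\cap\{\lambda=0\}$, and hence on all of it. By (5), $S$ misses the kernel of every singular form.

Let the exponent be real. Each term of $w$ is then a measurable function of one $l_j$, bounded on $S$, so that $\int\sigma w\,dh=0$. Since $\sigma w\ge0$ by (6), the claim follows.

Let the exponent be $\pm\infty$. Set $T_\lambda=|a_\lambda|\lambda^{\pm1}$ where $\lambda>0$, and $T_\lambda=0$ elsewhere. These functions are continuous near $S$. Let $M$ be the largest value which they take on $S$. The claim is clear if $M=0$, so suppose that $M>0$.

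For each $\lambda$ such that $T_\lambda$ attains $M$ on $S$, write $T_\lambda=M(c_\lambda\lambda)^{\pm1}$ on $\{\lambda>0\}$, with $c_\lambda>0$. Choose $d$ such that the numbers $\pm c_\lambda\lambda(d)$ are distinct, and let $\lambda=\mu$ give the largest of them. If $h\in S$ and $c_\mu\mu(h)=1$, then $T_\mu$ exceeds every other $T_\lambda$ near $h+\eta d$, for all small $\eta>0$. By (6), $\chi(h)=\operatorname{sgn}a_\mu$. This contradicts (5) for the hyperplane $c_\mu\mu=1$. □

Let us give some instances. With the coordinates as forms, the cone $h_0\ge\|(h_1,\dots,h_m)\|_p$, $1\le p<\infty$, is described by

$$w_1=(\operatorname{sgn}h_0)|h_0|^p-\sum_{i=1}^m|h_i|^p.$$

For $p=\infty$, the same coefficients are used in (3b). The power cone

$$\prod_{i=1}^m h_i^{\alpha_i}\ge|h_0|,\qquad h_1,\dots,h_m\ge0,$$

where $\alpha_i>0$ and $\sum\alpha_i=1$, is described by

$$w_1=\sum_{i=1}^m\min\{0,h_i\},\qquad w_2=\sum_{i=1}^m\alpha_i\log|h_i|-\log|h_0|.$$

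Finally, let a cone be defined by finitely many linear inequalities $\lambda_i\ge0$ and by one inequality $q\ge0$, where $q$ is a nonzero homogeneous polynomial. Since $q$ is a linear combination of powers of linear forms, the cone is described, for a suitable $L$, by $\sum_i\min\{0,\lambda_i\}$ and $q$.

## 3. Necessity of the Condition

We now prove the converse. The separation functions of Lemma 1.1 may grow arbitrarily fast along rays, so they need not have a useful limit. We show that fast growth produces an infinite exponent. In its absence, a compactness argument produces a real one.

Fix a nonempty union $\Sigma$ of chambers. A power sum *fits* $\Sigma$ iff $\chi w\ge0$ and $w\not\equiv0$ on $\Sigma$. The set $\Sigma'=\Sigma\setminus\operatorname{frt}C$ is open, dense in $\Sigma$, and invariant under dilations. Let $E_1\subset E_2\subset\cdots$ be compact subsets of $\Sigma'$ whose interiors cover it.

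Consider families $f=(f_\lambda)$ of continuous functions on $\mathbb R$, indexed by the forms of $\Lambda$ which are positive somewhere on $\Sigma$. Set

$$Wf(h)=\sum_{\lambda(h)>0}f_\lambda(\log\lambda(h)),\quad h\in\Sigma;\qquad \|f\|_s=\max_\lambda\max_{[-s,s]}|f_\lambda|.$$

On $\Sigma$, every separable function is of the form $Wf$. Shifts correspond to dilations:

$$W[f(\cdot+\tau)](h)=Wf(e^\tau h).$$

A sequence $\{f^i\}$ is *compatible* iff, on each compact subset of $\Sigma'$, we have $\chi Wf^i\ge0$ for all large $i$.

**Lemma 3.1.** Suppose that a compatible sequence tends to zero locally uniformly on $]-\infty,0[$ or on $]0,+\infty[$, but not on $\mathbb R$. Then a power sum of infinite exponent fits $\Sigma$.

**Proof.** Consider the first case. Let $]-\infty,\xi_\lambda[$, $0\le\xi_\lambda\le+\infty$, be the largest interval of this kind on which $f^i_\lambda\to0$ locally uniformly. At least one $\xi_\lambda$ is finite. For each finite $\xi_\lambda$, there is a sign $\epsilon_\lambda$ such that

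$$\limsup_i\ \max_{|\tau|\le\delta}\epsilon_\lambda f^i_\lambda(\xi_\lambda+\tau)>0,\qquad\forall\delta>0.\tag{7}$$

Let $w$ have exponent $+\infty$, with $a_\lambda=\epsilon_\lambda e^{-\xi_\lambda}$ for these forms and $a_\lambda=0$ for the others. Then $w\not\equiv0$ on $\Sigma$.

Let $h\in\Sigma'$ be a point where a nonzero term $a_\mu\mu(h)$ exceeds all the others in modulus. After a dilation of $h$, we have $\log\mu(h)=\xi_\mu$, and $\log\lambda(h)<\xi_\lambda$ for the other forms positive at $h$. For small $\delta$, all terms of $Wf^i$ except that of $\mu$ tend to zero uniformly on the segment $\{e^\tau h:|\tau|\le\delta\}$. By (7), infinitely many $Wf^i$ take the sign $\epsilon_\mu$ somewhere on this segment. Compatibility gives

$$\chi(h)=\epsilon_\mu=\operatorname{sgn}w(h).$$

Such points $h$ are dense in the chambers of $\Sigma$ where $w\not\equiv0$. Hence, $w$ fits $\Sigma$.

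In the second case, use the intervals $]\xi_\lambda,+\infty[$, the coefficients $\epsilon_\lambda e^{\xi_\lambda}$, and the exponent $-\infty$. □

**Lemma 3.2.** Suppose that no power sum of infinite exponent fits $\Sigma$. Then there is $R>0$ such that every compatible sequence bounded in $\|\cdot\|_R$ is bounded in every $\|\cdot\|_s$.

**Proof.** Otherwise, for every integer $k\ge2$, there are an integer $s\ge k$ and a compatible sequence bounded in $\|\cdot\|_s$ but not in $\|\cdot\|_{s+1}$. By normalizing a suitable term, we obtain $f$ such that

$$\|f\|_{s+1}=1,\qquad\|f\|_s\le1/k,\qquad \chi Wf\ge0\ \text{ on }e^sE_k\cup e^{-s}E_k.$$

Set $g^k=f(\cdot+s)$ if the maximum modulus is attained in $[s,s+1]$, and $g^k=f(\cdot-s)$ otherwise. Take a subsequence along which the same case occurs. It is compatible, it tends to zero locally uniformly on one of the two half-lines, and $\|g^k\|_1=1$. This contradicts Lemma 3.1. □

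Introduce the operator

$$P=\prod_{k=0}^{N-2}\Big(\frac d{d\tau}-k\Big),$$

which is $t^{N-1}(d/dt)^{N-1}$ in the variable $t=e^\tau$. Let $\mathcal N=\{f:Wf\equiv0\}$. Lemma 1.2, applied on the chambers of $\Sigma$, gives $Pf_\lambda=0$ for $f\in\mathcal N$. Thus, $\mathcal N$ is finite-dimensional. It is also invariant under shifts.

Let $Y$ be the Fréchet space of all families $f$, with locally uniform convergence, taken modulo $\mathcal N$. Under the assumption of Lemma 3.2, it carries the continuous seminorm

$$|f|=\inf_{z\in\mathcal N}\|f-z\|_R.$$

By enlarging $R$, we may assume that some fixed $h^0\in\Sigma'$ satisfies

$$|Wf(h^0)|\le N|f|,\qquad\forall f.\tag{8}$$

Fix a test function $\kappa\ge0$ on $\mathbb R$ with $\kappa(0)>0$.

**Lemma 3.3.** Under the assumption of Lemma 3.2, let $\{f^i\}$ be compatible and $|\kappa*f^i|$ be bounded. Then $\{\kappa*f^i\}$ has a subsequence which converges in $Y$.

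**Proof.** Choose $z^i\in\mathcal N$ such that $g^i=\kappa*f^i-z^i$ is bounded in $\|\cdot\|_R$. We have

$$Wg^i(h)=\int\kappa(\tau)\,Wf^i(e^{-\tau}h)\,d\tau.\tag{9}$$

Hence, $\{g^i\}$ is compatible, and it is locally bounded by Lemma 3.2. For $h$ in a compact subset of $\Sigma'$ and large $i$, the integrand in (9) has one sign. Integrating the modulus of (9) with respect to $h$, we find that $\{Wf^i\}$ is bounded in $L^1_{\rm loc}(\Sigma')$.

Apply Lemma 1.2 to $G=\Delta\cap\Sigma'$, where $\Delta\subseteq\Sigma$ is a chamber on which $\lambda>0$. Since $\lambda(G)=]0,+\infty[$, the distributions $Pf^i_\lambda$ are bounded on each test function on $\mathbb R$. By the Banach–Steinhaus theorem, the functions

$$Pg^i_\lambda=\kappa*Pf^i_\lambda$$

and their derivatives are locally bounded, uniformly in $i$.

By variation of constants, $g^i_\lambda$ is the sum of a function locally bounded in $C^1$ and of an element of $\ker P$. The latter is locally bounded, and hence locally bounded in $C^1$, because $\ker P$ is finite-dimensional. The Arzelà–Ascoli theorem applies. □

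**Lemma 3.4.** If $L$ guarantees alternative for $C$, then $\Sigma$ is fitted by a power sum which either has infinite exponent or is homogeneous on $\Sigma$.

**Proof.** Suppose that no power sum of infinite exponent fits $\Sigma$. Let

$$\mathcal M=\{f:\chi Wf\ge0\text{ on }\Sigma\},$$

and let $\Gamma$ be the closure of $\kappa*\mathcal M$ in $Y$. The set $\Gamma$ is convex, and it is invariant under shifts and positive multiples. Its elements satisfy $\chi Wf\ge0$.

First, $\Gamma\ne\{0\}$. In fact, Lemma 1.1 gives $f^i$ with $\chi Wf^i>0$ on $E_i$. By (8), $|\kappa*f^i|>0$ for large $i$, and we normalize this number to 1. Lemma 3.3 gives a limit $g\in\mathcal M$ with $|g|=1$. Thus, $Wg\not\equiv0$, and $\kappa*g$ is a nonzero element of $\Gamma$.

Every sequence in $\mathcal M$ is compatible. Hence, by Lemma 3.3, the set $\{f\in\Gamma:|f|\le1\}$ is compact. It contains no ray, so that $|f|>0$ on $\Gamma\setminus\{0\}$. For each nonzero $f\in\Gamma$, the function $\chi Wf$ is positive somewhere. By the compactness of $\{f\in\Gamma:|f|=1\}$, there are points $h^1,\dots,h^q\in\Sigma$ and $c_0>0$ such that

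$$\Phi(f)\triangleq\sum_{i=1}^q\chi(h^i)Wf(h^i)\ge c_0|f|,\qquad\forall f\in\Gamma.$$

Therefore, $B=\{f\in\Gamma:\Phi(f)=1\}$ is nonempty, convex, and compact.

By the Schauder–Tychonoff theorem, the map

$$f\mapsto f(\cdot+\tau)/\Phi(f(\cdot+\tau))$$

has a nonempty compact set of fixed points in $B$. For $\tau=2^{-k}$, these sets decrease with $k$, so they have a common element $f$. With $c(\tau)=\Phi(f(\cdot+\tau))$, we have $f(\cdot+\tau)=c(\tau)f$ in $Y$ for dyadic $\tau$, and by continuity for all $\tau$. The function $c$ is positive and continuous, and $c(\tau+\tau')=c(\tau)c(\tau')$. Hence, for some real $p$,

$$f(\cdot+\tau)-e^{p\tau}f\in\mathcal N,\qquad\forall\tau.\tag{10}$$

Applying $P$, we see that the distribution $Pf_\lambda$ is a multiple of $e^{p\tau}$. The characteristic roots of $P$ are simple, so that

$$f_\lambda(\tau)=e^{p\tau}(a_\lambda+b_\lambda\tau)+\sum_{0\le k\le N-2,\ k\ne p}c_{\lambda k}e^{k\tau}.$$

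By (10), $Wf(e^\tau h)=e^{p\tau}Wf(h)$. Since the functions $e^{p\tau}$, $\tau e^{p\tau}$, and $e^{k\tau}$, $k\ne p$, are linearly independent, the contributions of the $c_{\lambda k}$ to $Wf$ cancel. Thus, $Wf$ agrees on $\Sigma$ with a power sum (3a), which is homogeneous there and fits $\Sigma$. □

**Theorem 3.1.** $L$ guarantees alternative for the cone $C$ iff $C$ is described by finitely many power sums $w_1,\dots,w_r$. In this case, they can be chosen so that every $w_k$ of real exponent is homogeneous on $\Sigma_{k-1}$.

**Proof.** Sufficiency is Theorem 2.1. For necessity, obtain $w_k$ from Lemma 3.4 at $\Sigma=\Sigma_{k-1}$. Each step removes at least one of the finitely many chambers, so that eventually $\Sigma_r=\varnothing$. □

By Lemma 1.1, the same condition characterizes the cones whose interior is exhausted by separable strong separation functions, in the sense of (iii).

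The fixed-point step in Lemma 3.4 follows Krein and Rutman (Ref. 10). The division into real and infinite exponents has an algebraic counterpart in the positivity criterion for polynomial modules of Ref. 11, which involves conditions both at positive points and at infinity.

## 4. Particular Cones

In this section, descriptions are chosen as in Theorem 3.1.

**Theorem 4.1.** Let $\|\cdot\|$ be a norm on $\mathbb R^m$, $m\ge2$. The coordinates guarantee alternative for $C=\{(h_0,h'):h_0\ge\|h'\|\}$ iff

$$\|h'\|=\|(c_1h_1,\dots,c_mh_m)\|_p$$

for some $c_i>0$ and $1\le p\le\infty$.

**Proof.** Sufficiency follows from Section 2 by rescaling. For necessity, let $w$ be the first $w_k$ which is not identically zero on $H=\Sigma_0\cap\{h_0>0\}$, and let $p$ be its exponent. Then $\chi w\ge0$ on $H$, and $w=0$ on $H\cap\operatorname{frt}C$. Hence, on a chamber of $H$ where $w\not\equiv0$, the function $w$ can neither be independent of $h_0$ nor depend on $h_0$ alone.

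For $i\ge1$, the hyperplane $h_i=0$ contains both interior and exterior points of $C$ with $h_0>0$ and with the other coordinates nonzero. Hence, $\pm h_i$ are not singular. If $-\infty\le p\le0$, their terms are then constant, and $w$ depends on $h_0$ alone on each chamber. Thus, $p>0$.

If $p<\infty$, homogeneity excludes logarithms, since the coordinates are independent. On $H$, we obtain

$$w=a_0h_0^p+\sum_i a_i^{\pm}|h_i|^p,\qquad a_0\ne0,$$

where the superscript is the sign of $h_i$. Therefore, $\|h'\|^p=-\sum_i(a_i^\pm/a_0)|h_i|^p$. The axioms of a norm give the stated form, with $p\ge1$.

If $p=+\infty$, again $a_0\ne0$. Large values of $h_0$ show that $a_0>0$, and points close to the $h_i$-axis show that $a_i^\pm\le0$. Thus, $w=a_0h_0-\max_i|a_i^\pm h_i|$ on $H$, and we conclude in the same way. □

Theorem 4.1 is related to the classical characterizations of power means (Ref. 12, Theorem 84) and of $\ell_p$-norms (Ref. 13). Those start from an exact functional equation, while here only inequalities away from the frontier are assumed.

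For strictly convex cones, one power sum serves along the whole frontier, whatever $L$ is.

**Theorem 4.2.** Let $\nu\ge3$, let $C$ be pointed, and let every nonzero point of $\operatorname{frt}C$ lie on an extreme ray. If $L$ guarantees alternative for $C$, then a single power sum $w$ of real exponent satisfies $\chi w\ge0$ and $w\not\equiv0$ on each chamber which meets $\operatorname{frt}C$.

**Proof.** Every hyperplane meets $\operatorname{frt}C$ in a relatively nowhere dense set. Hence, the closures of the chambers in question cover the connected set $\operatorname{frt}C\setminus\{0\}$. Let $w$ be the first $w_k$ which is not identically zero on their union. It vanishes on a relatively open piece of $\operatorname{frt}C$ in a chamber where $w\not\equiv0$, so its exponent is real.

If the claim fails, two of these chambers, $\Delta$ and $\Delta'$, have a common closure point $\bar h\ne0$, with $w\equiv0$ on $\Delta$ and $w\not\equiv0$ on $\Delta'$. By Lemma 1.2, the terms of $w$ on $\Delta$ are polynomials, and their sum vanishes on $\mathbb R^\nu$. Subtract this sum from $w$ on $\Delta'$. What remains involves only the $l_j$ which have opposite signs on $\Delta$ and $\Delta'$, and these vanish at $\bar h$.

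Hence, within $\Delta'$, the function $w$ is constant in the direction $\bar h$. A point $h\in\Delta'\cap\operatorname{frt}C$ is a limit of points where $w>0$, so that $h\pm\eta\bar h\in C$ for small $\eta$. As $h$ is not parallel to $\bar h$, it does not lie on an extreme ray, which is a contradiction. □

We turn to cones for which every $L$ fails.

**Lemma 4.1.** If $C$ is admissible, there is a finite union $\Pi$ of hyperplanes through the origin with the following property. Every point of $\operatorname{frt}C\setminus\Pi$ lies in a chamber on which some homogeneous power sum of real exponent satisfies $\chi w\ge0$ and $w\not\equiv0$.

**Proof.** Let $\Pi$ consist of the kernels of the $l_j$ and of the hyperplanes where two nonzero terms of some $w_k$ of infinite exponent have equal moduli. Given $h\in\operatorname{frt}C\setminus\Pi$, take the first $w_k$ which is not identically zero on the chamber of $h$. Since $w_k(h)=0$, its exponent is real. □

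**Lemma 4.2.** Let $a(t,y)$ be analytic on $]-\delta,\delta[\times G$, with $G$ open and connected. Suppose that $ta(t,y)\ge0$ for $y$ in a nonempty open set, and that $a(t,y)\le0$ for $y$ in another one. Then $a\equiv0$.

**Proof.** Otherwise, $a=t^ka_k(y)+O(t^{k+1})$ for some $k$, with $a_k\ne0$ on a dense subset of $G$. The first condition makes $k$ odd, and the second makes it even. □

This is an analytic form of the fact, used in Ref. 14, that no polynomial has the sign pattern of a quadrant.

**Theorem 4.3.** (i) A product $U\times V$ of two cones is admissible iff one factor is polyhedral and the other is admissible.

(ii) The cone of real positive semidefinite matrices of order at least three is not admissible.

(iii) The exponential cone $\operatorname{cl}\{(x,y,z):y>0,\ ye^{x/y}\le z\}$ is not admissible.

**Proof.** The restriction of (2) to a subspace is separable in the restricted forms. Hence, a cone which is a linear section of an admissible cone is admissible.

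(i) Let $U=\{u:\lambda_i(u)\ge0,\ i=1,\dots,s\}$, and let $V$ be admissible. Then $\sum_i\min\{0,\lambda_i(u)\}$, followed by a description of $V$, describes $U\times V$; forms in $u$ are added, if necessary, to obtain a spanning set.

Conversely, let $U\times V$ be admissible, so that both factors are. Suppose that neither is polyhedral. A cone whose frontier lies in finitely many hyperplanes is a convex union of finitely many polyhedral cones, and so is polyhedral. Write the hyperplanes of $\Pi$ as $\alpha(u)+\beta(v)=0$. We can then choose $\bar u\in\operatorname{frt}U$ at which no nonzero $\alpha$ vanishes, and likewise $\bar v\in\operatorname{frt}V$. After rescaling $\bar v$, we have $(\bar u,\bar v)\notin\Pi$.

Let $w$ be given by Lemma 4.1 at this point, and let $d\in\operatorname{int}U$. The points $u+td$, with $u\in\operatorname{frt}U$ near $\bar u$ and $t$ small, fill a neighborhood of $\bar u$. Hence, for one such $u$, the function $a(t,v)=w(u+td,v)$ is not identically zero near $(0,\bar v)$. But $ta\ge0$ for $v\in\operatorname{int}V$, and $a\le0$ for $v\notin V$. This contradicts Lemma 4.2.

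(ii) It is enough to treat order three. Suppose that the cone is admissible. A product of nonzero quadratic forms is not identically zero, so some matrix $xx^T\ne0$ lies outside $\Pi$. Write it as $A_0^T\operatorname{diag}(1,0,0)A_0$, with $A_0$ invertible. With $w$ from Lemma 4.1, set

$$a(t,t',A)=w\big(A^T\operatorname{diag}(1,t,t')A\big)$$

near $(0,0,A_0)$. The arguments of $w$ cover an open set, since congruence orbits of nonsingular matrices are open. Thus, $a\not\equiv0$. But $ta\ge0$ for $t'>0$, and $a\le0$ for $t'<0$. Again, Lemma 4.2 is contradicted.

(iii) Suppose that the cone is admissible. The analytic curve $h(t)=(t,1,e^t)$ lies on the frontier and in no hyperplane through the origin. By Lemma 4.1, on some arc we have

$$w(h(t))=\sum_\lambda\gamma_\lambda(\lambda(h(t)))=0,\qquad\gamma_\lambda(\zeta)=\zeta^p(a_\lambda+b_\lambda\log\zeta),\tag{11}$$

where $w\not\equiv0$ is homogeneous on the chamber of the arc.

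Call $\lambda$ *exceptional* iff $\gamma_\lambda$ is not a polynomial. In that case, no branch of $\gamma_\lambda$ extends holomorphically to $0$. Identity (11) persists under analytic continuation in $t$. Hence, if $\lambda$ is exceptional, each simple complex zero of $\lambda(h(t))$ is shared by another exceptional form.

Two nonproportional forms share at most one zero. If $\delta\ne0$ and $(\alpha,\beta)\ne0$, the function $\alpha t+\beta+\delta e^t$ has infinitely many zeros, by Hadamard's factorization theorem, and at most one of them is multiple. Such forms are therefore not exceptional. Among the remaining forms, each $\alpha x+\beta y$ with $\alpha\ne0$ has a simple zero of its own. Thus, only multiples of $y$ and $z$ can be exceptional, and

$$w=q+y^p(a+b\log y)+z^p(a'+b'\log z),$$

where $q$ is zero or a homogeneous polynomial of degree $p$. Homogeneity gives $by^p+b'z^p=0$.

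If $p=0$, then (11) gives $b'=0$. Hence, $b=0$, and $w$ is the constant zero. If $p\ne0$, then $b=b'=0$. In this case, $w$ is a combination of monomials $x^iy^{p-i-k}z^k$, whose restrictions $t^ie^{kt}$ to the curve are linearly independent. In both cases $w\equiv0$, which is a contradiction. □

**Corollary 4.1.** A symmetric cone is admissible iff it is isomorphic to a product of half-lines and at most one second-order cone.

**Proof.** The irreducible factors of a symmetric cone are half-lines, second-order cones of dimension at least three, and cones of Hermitian matrices of order at least three (Ref. 15). The last ones have the real semidefinite cone of order three as a section. Apply Theorems 4.1 and 4.3. □

## 5. Duality

Let $V\subset\mathbb R^m$ be a cone, and let $L$ now consist of forms on $\mathbb R^m$. Consider the feasible problems

$$\min\varphi(x),\qquad\text{s.t. }g(x)\in V,\ x\in X,\tag{12}$$

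with $X$ compact and $\varphi,g$ continuous. The weak dual of Ref. 1, written for $V$ and for multiplier functions, has the value

$$d_1=\sup\Big\{\min_{x\in X}[\varphi(x)-\gamma(g(x))]:\ \gamma\text{ separable},\ \gamma\ge0\text{ on }V\Big\}.$$

Ref. 1 remarks that a separation function which is not of the form $u+\gamma(v)$ calls for an implicitly defined dual. Accordingly, give the objective a multiplier function too. Let $d_2$ be the supremum of the reals $\alpha$ for which there are a continuous $\gamma_0$ and a separable $\gamma$ such that

$$\gamma_0(u)+\gamma(v)>0\ \text{ on }\mathbb R_+\times V,\qquad\gamma_0(\alpha-\varphi(x))+\gamma(g(x))\le0\ \text{ on }X.\tag{13}$$

Neither $d_1$ nor $d_2$ exceeds the minimum in (12).

**Theorem 5.1.** (i) $d_2$ equals the minimum for every problem (12) iff $V$ is described by power sums.

(ii) $d_1$ equals the minimum for every problem (12) iff $V$ is an intersection of halfspaces $\{\lambda\ge0\}$, with $\lambda\in\Lambda$.

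**Proof.** (i) If $V$ is described by power sums, the forms $u,l_1,\dots,l_N$ guarantee alternative for $\mathbb R_+\times V$, as in Theorem 4.3(i). When $\alpha$ is below the minimum, the image of $(\alpha-\varphi,g)$ misses this cone, and (13) follows.

Conversely, let $\mathcal K$ be compact and disjoint from $V$. Take $X=\mathcal K\cup\{0\}$, $g(x)=x$, $\varphi=0$ on $\mathcal K$, and $\varphi(0)=1$. Then (13) holds for some $\alpha>0$. The function $\gamma_0(\alpha)+\gamma$ is positive on $V$ and nonpositive on $\mathcal K$, so Theorem 3.1 applies.

(ii) For sufficiency, take $\gamma=r\sum\min\{0,\lambda\}$, summed over the defining forms, and let $r\to+\infty$. The dual values tend to the minimum by compactness.

For necessity, let $\hat V$ be the intersection of the halfspaces $\{\lambda\ge0\}$, $\lambda\in\Lambda$, which contain $V$. Then

$$l_j(\operatorname{int}\hat V)=l_j(\operatorname{int}V),\qquad j=1,\dots,N.\tag{14}$$

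Suppose that $V\ne\hat V$, and take a closed ball $B\subset\operatorname{int}\hat V\setminus V$. Let $V_i=\{v\in V:\|v\|\le i\}$. Consider (12) with $X=V_i\cup B$, $g(x)=x$, $\varphi=1$ on $V_i$, and $\varphi=0$ on $B$. Since $d_1=1$, there are separable functions $\gamma^i$ such that

$$0\le\gamma^i\le1/i\ \text{ on }V_i,\qquad\gamma^i\le-1+1/i\ \text{ on }B.\tag{15}$$

By Lemma 1.2 and (14), all partial derivatives of $\gamma^i$ of order $N-1$ tend to zero as distributions on $\operatorname{int}\hat V$. Convolve $\gamma^i$ with a fixed nonnegative mollifier of small support, and apply Taylor's formula on a segment from a point of $\operatorname{int}V$ to the center of $B$. The mollified functions tend to zero at the center, which contradicts (15). □

For one second-order cone constraint of dimension at least three, the coordinates therefore close the gap of the second dual in every problem (12). No finite set of forms does so for the first dual. The nonlinear multiplier function of the objective is essential here.

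## 6. Concluding Remarks

For compact images and cones with nonempty interior, Theorem 3.1 settles the question of Ref. 1 within the class of separable functions. Arbitrary continuous multiplier functions reach only the cones already described by powers, logarithms, and their maximum-type limits.

The negative results concern a set $L$ which is fixed in advance. If $L$ may depend on the image, separation is always possible, because a compact set disjoint from $C$ is also disjoint from a polyhedral cone containing $C$.

Two extensions are not treated. One is to cones with empty interior, which arise from equality constraints. The other is to multiplier functions of several forms at a time. For semidefinite constraints, Theorem 4.3 shows that functions of one form do not suffice, and the least sufficient number of forms per function remains to be determined.
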